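# Solicitation and Experimentation with Bilateral Contracts: When the Buyer Need Not Commit to a Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer finds suppliers through costly search and learns about them by using them. Optimal mechanisms for this problem bind her to rules that no supplier can monitor. We give conditions under which she need not be bound. The model is finite, parties are risk neutral, transfers are unrestricted, and each firm's private information evolves independently of everyone else's. Every optimal commitment policy is then a sequential equilibrium outcome of a game in which the buyer searches, learns, and chooses her offers in secret. Only signed bilateral contracts are enforced, and they are not renegotiated. Firms may have multidimensional, changing information and may take hidden actions, provided these do not alter which outputs are possible. Each firm is paid its virtual cost plus fees with mean zero. The conclusion can fail under correlation and under limited liability. In the infinite-horizon procurement model of Fershtman and Pavan (2025), explicit two-part tariffs make the profit-maximizing index policy self-enforcing. If firms arrive one at a time and the search index is positive and never falls, descending price quotes do so without fees.

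**Keywords:** Search, experimentation, endogenous consideration sets, dynamic mechanism design, credibility, informed principal, procurement.

## 1 Introduction

Models of optimal procurement usually let the buyer commit to a complete plan of action. When the set of suppliers is built over time, this asks a great deal. The plan says how long she will keep soliciting, how she will react to her own impressions of each supplier, and what she will offer to firms she has not yet met. A supplier sees almost none of this.

Consider the mechanism of Fershtman and Pavan (2025, henceforth FP). A firm that bids $b$ receives a lump sum and is then paid $b$ per unit. The buyer is supposed to search and experiment as though each unit cost her a higher amount, the virtual cost $\gamma(b)$. Left to herself, she has three reasons to do otherwise. Her purchases respond to $b$ rather than to $\gamma(b)$. Her solicitations respond to the lump sums that newcomers collect. And when she meets a newcomer, she may tailor her offer to what she privately knows about the incumbents.

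In this paper, we ask what she loses if she cannot commit to any of these decisions. We study a game in which she does everything in private and offers each new firm a contract of her choice. A contract can refer only to what passes between its two signatories.

We show that, in her best equilibrium, she loses nothing. Theorem 1 states that every optimal commitment policy is the outcome of a sequential equilibrium, with the same expected payoffs for all parties. The model is finite and quasilinear, transfers are unrestricted, signed contracts are not renegotiated, and each firm's private information evolves independently of everyone else's. A support condition on verifiable outputs is also imposed.

Within these limits, the environment is arbitrary. Experiments with one firm may teach the buyer about other firms and about the returns to search. Firms may have multidimensional information that changes with use, and may exert hidden effort. The theorem does not need the optimum to have an index form or to be characterized by local incentive constraints.

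The argument has three parts. First, duality assigns a *virtual cost* to each history of the relationship with a firm, and the optimal policy maximizes the buyer's gross payoff net of these costs. If she actually pays them, she wants to follow that policy.

Second, paying virtual costs would upset the firms' incentives, so we add fees that restore them. The fees have mean zero whatever the buyer does. This holds firm by firm, from the moment of discovery. She therefore has no reason to solicit in order to collect fees, or to avoid soliciting in order to escape them.

Third, no contract to which a firm responds optimally delivers its services for less than their expected virtual cost. We use this to construct beliefs under which no other offer is profitable.

Two further results show why the main assumptions are needed. For every full-support joint distribution in which a firm's type is correlated with the buyer's information, there are payoffs for which commitment is strictly valuable (Proposition 1). And if firms can never end up with a loss, search can put the optimum beyond every bilateral contract, however many rounds of communication it allows (Proposition 2).

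We then return to FP's infinite-horizon model, holding fixed the contracts that the buyer may offer. The contract becomes a menu of two-part tariffs with unit price $\gamma(b)$. Under it, FP's index policy is the buyer's own best response after every history (Proposition 3). When each search finds at most one firm and the search index is positive and never falls, fees are unnecessary (Proposition 4). The buyer cuts the price after disappointing performance, and the firm leaves when the price drops below its cost.

**Outline.** Related work is discussed next. Section 2 sets up the model, and Section 3 states the main theorem. Section 4 examines its assumptions. Section 5 treats FP's procurement problem, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Optimal mechanisms with costly solicitation go back to McAfee and McMillan (1988) and Crémer, Spiegel and Zheng (2007). FP add experimentation and learning about the market. These papers assume commitment, as does the general theory of Pavan, Segal and Toikka (2014). Lauermann and Wolinsky (2025) study the inefficiencies that unobserved recruitment causes in a given auction format.

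The closest work concerns principals who can manipulate what agents do not see. Dequiedt and Martimort (2015) study static bilateral contracts with one-dimensional types, and tie the cost of such manipulation to correlation. Akbarpour and Li (2020) characterize credible single-item auctions and also discuss formats in which losers make payments. The tariffs of Section 5 have static antecedents in both papers. Daskalakis et al. (2020) construct credible multi-item auctions that are approximately optimal, and Komo, Kominers and Roughgarden (2024) study a seller's incentive to invent bidders.

Banchio, Skrzypacz and Yang (2025) give the auctioneer a private cost. Among the mechanisms they allow, optimality and credibility call for a dynamic format. Our contracts involve transfers in both directions with firms that never trade. Proposition 2 shows that, when firms cannot lose money, search can defeat dynamic formats too.

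Our buyer is also an informed principal (Myerson, 1983). Maskin and Tirole (1990) and Mylovanov and Tröger (2014) analyze private-value problems in which one public mechanism is proposed at the outset. The latter obtain ex ante optimality with transfers. We borrow the idea of using shadow prices to discipline deviant offers. Here the offers are secret, are made at different dates, and go to firms that the principal has chosen to look for.

Two other tools are known. Obtaining virtual costs from multipliers follows Myerson (1981, 1983) and Cai, Devanur and Weinberg (2016). Splitting a payment into one martingale increment per move is the balancing method of d'Aspremont and Gérard-Varet (1979) and Athey and Segal (2013), who use it to implement efficient decisions. Our contribution is the equilibrium theorem for profit maximization with an endogenous set of agents. We do not address short-term contracting, on which see Doval and Skreta (2022).

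## 2 Model

There are periods $1,\dots,T$, a buyer, and finitely many potential firms. Each firm can be discovered at only one date. A supplier that might be found at several dates is represented by several firms, at most one of which is ever discovered. All variables other than payments take finitely many values.

**Timing.** Each period has four stages.

1. The buyer privately observes a *signal*, which includes the list of newly discovered firms.
2. Each firm discovered so far privately observes a *shock*.
3. The buyer privately takes an *action*, such as searching. She also places an *order* with each discovered firm.
4. Each firm sees its own order and privately chooses an *effort*. Then each firm's *output* is realized. It is seen by that firm and the buyer, and is verifiable.

Firm $i$'s *history* $h$ lists its shocks, orders, efforts and outputs from its discovery to period $T$.

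**Payoffs.** Firm $i$ receives its payment minus a cost $c_i(h)$. The buyer receives a gross payoff $v$ minus all payments, where $v$ is any function of the signals, the actions and the firms' histories. Payments may have either sign, and everything is expressed in present value.

There is a *null order*, which leaves no choice of effort and has a single possible output. A firm that receives only null orders bears no cost. Joint limits, such as having time for only one activity per period, are represented by a large loss in $v$.

**Assumption 1 (Independence).** Chance moves are independent given the past. The distribution of the buyer's signal depends only on earlier signals, actions, orders and outputs. The distributions of a firm's shock and output depend only on its own history so far.

**Assumption 2 (Fixed support).** The set of outputs that have positive probability depends only on the current order.

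Assumption 1 places no restriction on what the buyer's experience with one firm tells her about her valuation of others, or about future searches. Assumption 2 holds trivially when every order has a single possible output. We call this the case of *no verifiable performance*.

**Commitment.** A *mechanism* commits the buyer to a possibly random rule for her actions, messages, orders and payments, as functions of everything she observes. A firm may refuse to take part after seeing its first shock. It then receives null orders and no payment. Let $V^*$ be the supremum of the buyer's expected payoff over mechanisms and their Nash equilibria.

**The contracting game.** A *contract* with firm $i$ is a finite protocol under which the two parties take turns sending messages before each order. A message may also accompany the order. Their *record* consists of these messages, the orders, and the firm's outputs. The contract may limit the available messages and orders as a function of the record. It specifies a payment as a function of the complete record.

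Fix a finite collection of contracts. In the *contracting game*, the buyer privately offers each newly discovered firm one of them, or nothing. The firm sees its first shock and then accepts or rejects. A firm without a contract receives null orders and no payment. The buyer speaks to the firms according to some fixed schedule. Each firm observes only its own offer, history and record. Signed contracts are enforced and are not renegotiated. Nothing else binds the buyer.

## 3 Self-enforcing policies and key implications

We first introduce notation for a single relationship. Let $p_i(h)$ be the product of the conditional probabilities of the shocks and outputs in $h$, and let $H_i=\{h:p_i(h)>0\}$.

In a *direct relationship*, the firm reports its shock each period and then receives an *instruction*, that is, an order and a recommended effort. It may report only shocks that would be possible if the record so far were its true history. By Assumption 2, every complete record then lies in $H_i$. The firm is *honest* if it takes part, reports truthfully, and obeys.

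Any random way of approaching and instructing the firm is summarized by a *rule* $q$. Here $q(h)$ is the probability that the firm is approached and given the instructions in $h$, if it supplies the reports and outputs in $h$.

Let $d$ be a pure strategy of the firm, which may include refusing after some first shocks. Suppose the firm is given the instructions in $h$. Let $p_i^d(h)$ be the probability that it takes part and produces the reports and outputs in $h$. Let $c_i^d(h)$ be the expectation of its true cost multiplied by the indicator of this event. With payment function $t$, its payoff is

$$U_i^d(q,t)=\sum_{h}q(h)\left[p_i^d(h)\,t(h)-c_i^d(h)\right].\tag{1}$$

For the honest strategy, $p_i^d=p_i$ and $c_i^d=p_ic_i$. The pair $(q,t)$ is *incentive compatible* (IC) if honesty maximizes (1). This includes voluntary participation.

A *plan* $\pi$ is a possibly random way of choosing actions, orders and efforts for a planner who observes all signals, shocks and outputs as they occur. It induces a rule $q_i^\pi$ for each firm. A *direct mechanism* is a plan together with payments $t_i$ such that each $(q_i^\pi,t_i)$ is IC. The Appendix shows that these mechanisms reproduce all commitment outcomes.

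Let $H_i^+$ contain the histories $h$ such that $q(h)>0$ for some IC pair $(q,t)$. A plan is *admissible* if every discovered firm's history lies in $H_i^+$ with probability one. A firm is *reachable* if some admissible plan discovers it with positive probability.

### 3.1 Main result

**Theorem 1 (Bilateral contracts attain the commitment optimum).** *Let Assumptions 1 and 2 hold, and let $(\pi^*,t^*)$ be a direct mechanism that attains $V^*$. One always exists when there is no verifiable performance.*

1. *Each reachable firm has a virtual cost $\varphi_i:H_i^+\to\mathbb R$ with two properties. Under every IC pair, the expected payment is at least the expected virtual cost. And $\pi^*$ maximizes $\mathbb E[v-\sum_i\varphi_i]$ among admissible plans, with maximum $V^*$. The sum runs over discovered firms.*

2. *Each firm that $\pi^*$ may discover has a direct contract $C_i^*$ with two properties. If the firm is honest, its expected payment equals its expected virtual cost, whatever the buyer's history at the offer and whatever she does afterwards. If the buyer follows $\pi^*$ and the other firms are honest, every strategy gives the firm the same expected payoff as under $(\pi^*,t^*)$.*

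3. *For every finite collection of contracts that contains the $C_i^*$, the contracting game has a sequential equilibrium in which the buyer offers the $C_i^*$ and follows $\pi^*$, and all firms are honest. Her payoff is $V^*$. No Nash equilibrium gives her more.*

The contracts are explicit. A record grows by *firm steps*, which append a report or an output, and by *buyer steps*, which append an instruction. For a partial record $g$, let

$$Z_i(g)=\mathbb E\left[t_i^*-\varphi_i\mid g\right],$$

computed under $\pi^*$ and honesty. The contract $C_i^*$ lets the buyer give any instruction that $\pi^*$ gives with positive probability after the current record. It pays

$$\hat t_i(h)=\varphi_i(h)+\sum_{\text{firm steps }g\to g'\text{ in }h}\left[Z_i(g')-Z_i(g)\right].\tag{2}$$

Each term in the sum is a fee, positive or negative, that is triggered by news from the firm. The buyer cannot predict this news from anything she knows beyond the record, so she cannot profit from the fees.

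The Appendix shows that (2) differs from $t_i^*$ only by the corresponding terms for buyer steps. The firm cannot predict those from anything it knows beyond the record, so its incentives are unchanged. Each party thus evaluates the same contract as though it specified a different payment.

### 3.2 Implications for solicitation and credibility

With a fixed set of firms, it would be enough to align the buyer's payments with virtual costs up to a constant. With search, the constant matters, because it acts as a tax or a subsidy on each discovery. Part 1 implies that the constant is zero for every firm separately. The constant needed to give a firm its optimal rent is thus the one that gives the buyer the right incentive to look for that firm.

The benchmark $V^*$ treats all of the buyer's information as verifiable. Under the assumptions of the theorem, publishing bids, auditing her search effort, or certifying her assessments cannot raise her best equilibrium payoff.

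The theorem has content even with one period and no search.

**Corollary 1 (Multi-item auctions).** *A seller has finitely many goods. Bidders have independent types drawn from finite sets and arbitrary private values for bundles, with the empty bundle worth zero. Payments may have either sign. Some sealed-bid auction maximizes expected revenue subject to Bayesian incentive compatibility and interim participation, and has the following properties:*

- *Each bidder's payment depends only on his own bid and bundle.*
- *At every bid profile, the prescribed allocation maximizes revenue among the feasible allocations that give each bidder a bundle he sometimes receives with that bid.*

The seller therefore gains nothing from a deviation that no bidder can detect. The auction is exactly optimal, and it is credible in the sense of Akbarpour and Li (2020).

## 4 Discussion

**Correlation.** Assumption 1 rules out firms whose private information predicts what the buyer observes, such as the results of her search. This restriction cannot be dropped, even in the smallest case.

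**Proposition 1.** *Let there be one period and one firm. Suppose that the firm's shock $\theta$ and the buyer's signal $s$ have a joint distribution with full support and are not independent. There are payoffs, and an $\eta>0$, such that every Nash equilibrium of every contracting game gives the buyer at most $V^*-\eta$.*

A committed buyer can use bets on her signal to reduce the firm's rent. When the signal is private, she settles such bets in her own favor.

**Limited liability.** Under (2), a firm may pay a fee and then receive no business. It expects to break even or better when it signs, but it can lose money afterwards. The next example shows that this may be unavoidable.

**Example.** There are two periods and one firm, which is discovered in period 1. The firm privately knows its cost, which is $0$, $1$ or $2$ with equal probability. The buyer needs one unit in period 2 and can make it herself at a cost of $5$. In period 1, after talking to the firm, she may secretly search at a cost of $1/10$. Searching gives her access in period 2 to a substitute. She privately observes its price $z$, which is $0$, $7/2$ or $5$ with equal probability.

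**Proposition 2.** *In the example, $V^*$ is attained by a mechanism in which the firm's realized payoff is never negative. No Nash equilibrium of any contracting game attains $V^*$ with this property.*

If the buyer knew $z$ from the start, a take-it-or-leave-it price would be optimal. The difficulty comes from returning to the firm after a search. She searches only after learning that the firm's cost is not the lowest. From then on, she ignores the rent that her purchases create for the lowest type.

**What remains assumed.** Theorem 1 constructs an equilibrium and does not claim that it is unique. It also relies on contracts being final. A buyer who has learned a firm's cost may well want to renegotiate. Finally, with verifiable performance the supremum $V^*$ need not be attained, since rare trial orders can be combined with large stakes. The theorem says nothing about that case.

## 5 Application: Self-Enforcing Procurement with Experimentation and Solicitation

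FP's model has an infinite horizon and a continuum of costs, so it is not a special case of Section 2. We treat it directly. In this section the available contracts are fixed, and we do not consider deviations to other offers.

### 5.1 Environment

In each period the buyer searches, buys one unit from a firm already found, or takes an outside option worth zero. The discount factor is $\delta\in(0,1)$, and flow payoffs are bounded. Buying from a firm reveals information about its quality. Qualities and signals are independent and identically distributed across firms.

The number $n_k$ of firms found by the $k$-th search may depend on earlier search outcomes. We assume $\sum_k\delta^k\mathbb E[n_k]<\infty$. This covers FP's market of unknown size whenever the prior has a finite mean. The buyer observes searches and quality signals privately. A firm knows the date at which it is approached.

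Each firm has a constant private unit cost $c$, drawn independently of everything else from a distribution $G$ on $[\underline c,\bar c]$. The density $G'$ is continuous and positive, and the virtual cost $\gamma(c)=c+G(c)/G'(c)$ is strictly increasing.

We use two results from FP. Consider the decision problem in which the buyer observes each firm's cost on discovery and pays $\gamma(c)$ per unit. Their Theorem 1 states that an index policy $\chi$ is optimal in this problem from every state. This policy compares each firm's Gittins index with a search index $\mathcal I^S$ and selects the largest, breaking ties in favor of search. Their Lemma 1 implies that the value of the problem equals the maximal profit under commitment, which we again call $V^*$.

### 5.2 Two-part tariffs

Consider a firm approached at date $\tau$ that bids $b$. Let $Q_\tau(b)$ be its expected discounted sales when the buyer follows $\chi$ and other firms bid truthfully. At dates when no approach is expected, compute $Q_\tau$ from any belief about the buyer's history that does not depend on the firm's own cost.

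The firm first signs and then chooses $b\in[\underline c,\bar c]$. It receives $\gamma(b)$ for each unit that the buyer decides to order. It also pays the one-time fee

$$F_\tau(b)=\left[\gamma(b)-b\right]Q_\tau(b)-\int_b^{\bar c}Q_\tau(y)\,dy.\tag{3}$$

The contract places no restriction on orders.

**Proposition 3.** *Under these menus, signing and bidding truthfully is optimal for each firm if the other firms do the same and the buyer follows $\chi$. Against such firms, $\chi$ is optimal for the buyer after every history. Each firm's expected fee is zero, and the buyer's expected profit is $V^*$.*

The lowest-cost firms receive a signing bonus, financed in expectation by other types. Unlike FP's lump sum, the fee does not refer to rival bids or to the buyer's experience.

FP's predictions about profit-maximizing search are properties of $\chi$. They therefore apply to a buyer who has promised nothing about her conduct and simply responds to the prices in her contracts.

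### 5.3 Descending prices

A *price-ladder contract* involves no fees. To buy a unit, the buyer quotes a price no higher than her previous quote to that firm. The firm either supplies at that price or leaves for good. If it leaves, the buyer may take another action in the same period.

Let $J_k$ be the Gittins index of a firm's gross flow payoffs after $k$ purchases from it.

**Proposition 4.** *Suppose that each search finds at most one firm, and that $\mathcal I^S$ is positive and never falls. Under price-ladder contracts, it is optimal for a firm to supply exactly when the quote covers its cost, whatever the buyer does. The following strategy is a best response for the buyer and earns $V^*$. After $k$ purchases from the most recent firm, she quotes*

$$P_k=\max\Big\{c\in[\underline c,\bar c]:\ \gamma(c)\le\min_{j\le k}J_j-\mathcal I^S\Big\}.$$

*She searches if she has no current firm, if the set is empty, or if the firm leaves. She never returns to an earlier firm.*

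The price follows the running minimum of the index, which is the prevailing charge of Weber (1992). As in the clock auctions of Milgrom and Segal (2020), leaving is final. This costs nothing when the search index never falls, because the optimal policy has no use for earlier firms. In the example of Section 4 it does have such a use, and firms must be exposed to losses.

## 6 Conclusions

Optimal procurement with search and experimentation seems to require promises that cannot be checked. In finite quasilinear environments with independent private information, enforceable bilateral contracts can replace those promises whenever an optimum exists. The buyer pays virtual costs, which make the optimal policy her own preferred one. Fees with mean zero preserve the firms' incentives without affecting her incentive to solicit. In FP's model, this amounts to a two-part tariff.

Propositions 1 and 2 identify two settings in which commitment can matter: firms know something about the buyer's alternatives, or firms cannot bear losses. Characterizing the best bilateral contracts in those settings remains open.

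## A Proofs

**Proof of Theorem 1.** We reduce the commitment problem to a linear program, use its dual to establish Parts 1 and 2, and then construct the equilibrium in Part 3. We begin with a revelation principle for a single relationship.

**Lemma 1.** *In a mechanism or a contracting game, fix the behavior of everyone except firm $i$. Fix also an offer to firm $i$, which in a mechanism is the invitation to take part. Suppose that the firm responds optimally to this offer. Write the probability that the offer is made and the firm's history is $h$ as $q(h)p_i(h)$. Let $t(h)$ be the expected payment conditional on this event. Then $(q,t)$ is IC.*

*Proof of Lemma 1.* Place a copy of the firm's strategy between the firm and everyone else. The firm reports shocks to the copy, which treats them as true. The copy communicates with the buyer, passes on her orders, and recommends the efforts it would choose. It observes the outputs and assumes that its recommendations were followed. If it rejects the offer, all orders are null. This is a direct relationship, and the firm can carry out any strategy $d$ in it by running the copy itself.

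By Assumption 1, the probability of a play is a product of two factors. The first contains the firm's true shocks, its outputs, and its choices under $d$. The second contains all other chance moves and choices, including those of the copy. The second factor depends on the firm only through the record $h$, and it does not depend on $d$.

Fix $h$. Summing the first factor over true histories gives $p_i^d(h)$, or $c_i^d(h)$ if it is weighted by cost. Sum the second factor over plays in which the offer is made. Considering the honest strategy shows that this sum is $q(h)$, or $q(h)t(h)$ if it is weighted by the payment. Hence $d$ earns (1). Honesty reproduces the firm's optimal response, so it maximizes (1). □

A planner can simulate any strategy profile. By Lemma 1, every equilibrium of a mechanism or of a contracting game is therefore reproduced by a direct mechanism. Thus $V^*$ is the supremum over direct mechanisms, and no Nash equilibrium of a contracting game gives the buyer more.

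Consider the following program. Its variables are an admissible plan $\pi$ and a vector $w_i\in\mathbb R^{H_i^+}$ for each reachable firm:

$$\max\ \ \mathbb E^\pi[v]-\sum_i\sum_{h}p_i(h)w_i(h)\tag{P}$$

subject to, for all $i$ and $d$,

$$\sum_h\left[p_i(h)-p_i^d(h)\right]w_i(h)\ \ge\ \sum_hq_i^\pi(h)\left[p_i(h)c_i(h)-c_i^d(h)\right].\tag{4}$$

Sums over $h$ run over $H_i^+$. An admissible plan is a mixture of finitely many admissible deterministic plans, and both $q_i^\pi$ and $\mathbb E^\pi[v]$ are linear in the mixture. So (P) is a finite linear program. It is feasible, using null orders. It is bounded, because the constraint for refusal says that expected payments cover expected costs.

Setting $w_i=q_i^\pi t_i$ identifies direct mechanisms with the feasible points at which $w_i(h)=0$ whenever $q_i^\pi(h)=0$.

**Lemma 2.** *The value of (P) is $V^*$. With no verifiable performance, a direct mechanism attains it.*

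*Proof of Lemma 2.* The value is at least $V^*$ by the preceding remark.

The IC constraints are linear and homogeneous in $(q,qt)$. By mixing, each firm therefore has an IC pair whose rule is positive exactly on $H_i^+$. Let the buyer choose her own actions uniformly at random and treat each discovered firm independently according to this pair. The result is a direct mechanism $\mu$.

Every play that has positive probability under some admissible plan has positive probability under $\mu$. Hence the rule induced by $\mu$ is positive on $H_i^+$ for every reachable firm. Now mix any feasible point of (P) with $\mu$, putting weight $\varepsilon$ on $\mu$. The mixture is feasible and has $q_i>0$ on $H_i^+$, so it is a direct mechanism. Letting $\varepsilon\to0$ shows that the value of (P) is at most $V^*$.

Suppose next that there is no verifiable performance. Take a solution $(\pi,w)$, fix a firm, drop its subscript, and extend $w$ by zero outside $H^+$. Define $q$ and $p^d$ on partial records in the same way as on complete ones. We remove the part of $w$ that lies where $q=0$.

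If the firm is never discovered, the refusal constraint gives $\sum_hp(h)w(h)\ge0$. We may then set $w=0$.

Otherwise, take a partial record $g$ with $q(g)=0$ whose immediate predecessor $g^-$ has $q(g^-)>0$. The last step of $g$ is a buyer step, so $p^d(g)=p^d(g^-)$ for all $d$. Consider deterministic ways of reporting after $g$ as a function of the record. For each, sum $w(h)$ over the extensions $h$ of $g$ that are consistent with it. Let $m$ be the largest such sum.

Outputs are fixed, so the firm steps generated by any $d$ after $g$ amount to a mixture of these ways of reporting. Hence

$$\sum_{h\text{ extending }g}p^d(h)w(h)\le p^d(g)\,m.$$

Equality holds if $d$ is modified to switch to the maximizing reports after $g$. The switch affects no other term in (4), since $q=0$ after $g$. Honesty does at least as well as its own modified version, so equality also holds for honesty.

Now set $w=0$ on extensions of $g$, and add $q(h)m/q(g^-)$ to $w(h)$ on all extensions of $g^-$. The addition is worth exactly $p^d(g^-)m$ to every strategy $d$. Each $d$ now earns what its modified version earned before, and the honest payoff and the expected payment are unchanged. The point therefore remains optimal. Repeating this for every such $g$ and every firm gives a direct mechanism. □

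*Part (1).* Let $\lambda_{id}\ge0$ be optimal multipliers on (4). By linear programming duality and Lemma 2, the maximum of the Lagrangian over admissible $\pi$ and unrestricted $w$ is $V^*$. Because the maximum is finite, the coefficient on each $w_i(h)$ vanishes:

$$p_i(h)=\sum_d\lambda_{id}\left[p_i(h)-p_i^d(h)\right]\quad\text{for all }h\in H_i^+.\tag{5}$$

Define

$$\varphi_i(h)=\frac1{p_i(h)}\sum_d\lambda_{id}\left[p_i(h)c_i(h)-c_i^d(h)\right].$$

The Lagrangian then reduces to $\mathbb E^\pi[v-\sum_i\varphi_i]$. Thus

$$\max_{\pi\text{ admissible}}\mathbb E^\pi\Big[v-\sum_i\varphi_i\Big]=V^*.\tag{6}$$

Any IC pair $(q,t)$ is supported on $H_i^+$ and satisfies (4) with $w_i=qt$ and with $q$ in place of $q_i^\pi$. Multiply these inequalities by $\lambda_{id}$, add them, and apply (5). This gives

$$\sum_hq(h)p_i(h)t(h)\ \ge\ \sum_hq(h)p_i(h)\varphi_i(h).\tag{7}$$

For the optimal mechanism, (6) and (7) imply

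$$V^*=\mathbb E^{\pi^*}\Big[v-\sum_it_i^*\Big]\le\mathbb E^{\pi^*}\Big[v-\sum_i\varphi_i\Big]\le V^*.$$

So $\pi^*$ attains the maximum in (6). Moreover, (7) holds with equality at $(q_i^{\pi^*},t_i^*)$ for each firm separately.

*Part (2).* Write $q_i^*=q_i^{\pi^*}$. The last equality says that $Z_i=0$ at the empty record, which represents discovery. At a complete record, $Z_i=t_i^*-\varphi_i$. The increments of $Z_i$ telescope, so (2) can also be written as

$$\hat t_i(h)=t_i^*(h)-\sum_{\text{buyer steps }g\to g'\text{ in }h}\left[Z_i(g')-Z_i(g)\right].\tag{8}$$

Under $\pi^*$ and honesty, a firm step $g\to g'$ has conditional probability $p_i(g')/p_i(g)$. A buyer step has conditional probability $q_i^*(g')/q_i^*(g)$. By iterated expectations, each increment of $Z_i$ has mean zero under these probabilities.

Suppose that the firm is honest and everyone else behaves arbitrarily. The record then coincides with the firm's true history. By Assumption 1, each firm step has probability $p_i(g')/p_i(g)$ conditional on everything the buyer has observed. Every fee in (2) therefore has conditional mean zero. This is the first property.

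Suppose instead that the buyer follows $\pi^*$, the other firms are honest, and firm $i$ behaves arbitrarily. By the factorization in Lemma 1, each buyer step has probability $q_i^*(g')/q_i^*(g)$ conditional on everything the firm has observed. Every term of the sum in (8) therefore has conditional mean zero. This is the second property.

*Part (3).* Call an offer of $C_i^*$ to firm $i$ *standard*, and any other offer *nonstandard*. Classify the firms' information sets in the same way.

After a standard offer, consider the single-person problem in which instructions are generated by $q_i^*$. By Part 2, honesty is optimal in this problem. Let $\sigma_i^H$ be honest as long as the firm has been honest so far, and continue optimally after its own deviations. Then $\sigma_i^H$ is optimal in this problem at every standard information set.

*Step 1: Responses to nonstandard offers.* Let $D$ bound the number of moves in a play. For small $\varepsilon>0$, perturb the game as follows. At standard information sets, firms are forced to follow $\sigma^H$ with probability $1-\varepsilon^{D+2}$ and to move uniformly at random otherwise. At all other information sets, every move must have probability at least $\varepsilon$.

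This finite game has perfect recall, so it has an equilibrium in behavior strategies (Selten, 1975). Denote the buyer's strategy by $b_\varepsilon$ and the firms' strategies by $\sigma_\varepsilon$. Along a subsequence, the strategies converge to some $(b,\sigma)$ and the Bayesian beliefs converge as well. In the limit, play is sequentially rational at all of the buyer's information sets and at all nonstandard ones. At standard information sets, $\sigma=\sigma^H$.

*Step 2: Following $\pi^*$ is a best response to $\sigma$.* Consider play under $(b,\sigma)$. For each discovered firm, there are three cases.

- It receives a standard offer. It is then honest, and its history lies in the support of $q_i^*$. By Part 2, its expected payment equals its expected virtual cost.
- It receives a given nonstandard offer. It responds optimally, so Lemma 1 yields an IC pair.
- It receives no offer. Null orders with no payment again form an IC pair.

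In each case its history lies in $H_i^+$. The plan that simulates $(b,\sigma)$ is thus admissible, and it discovers only reachable firms. Applying (7) in the last two cases shows that the buyer's payoff is at most $\mathbb E[v-\sum_i\varphi_i]$. By (6), it is at most $V^*$.

Since $b$ is a best response to $\sigma$, no strategy earns more than $V^*$ against $\sigma$. Making standard offers and following $\pi^*$ earns exactly $V^*$, so it is a best response.

*Step 3: Consistent beliefs.* Let $b'_\varepsilon$ make standard offers and follow $\pi^*$ until some offer is rejected, and follow $b_\varepsilon$ afterwards. Let $\beta_\varepsilon$ be the behavior strategy equivalent to drawing $b'_\varepsilon$ with probability $1-\varepsilon$ and $b_\varepsilon$ with probability $\varepsilon$. It is completely mixed.

Along a further subsequence, $(\beta_\varepsilon,\sigma_\varepsilon)$ and its Bayesian beliefs converge. The limit is a consistent assessment in the sense of Kreps and Wilson (1982), with strategies $(\beta,\sigma)$. The strategy $\beta$ makes standard offers and follows $\pi^*$ until there is a rejection or the buyer departs from this course. After either event, it equals $b$. We check sequential rationality for each kind of information set.

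*The buyer's information sets.* By perfect recall, her beliefs do not depend on her own strategy. They are therefore those of Step 1. After a rejection or a departure, she follows $b$, which is optimal. Her other information sets have positive probability under $(\beta,\sigma)$, because any record a firm can produce under $C_i^*$ can also be produced honestly. At those sets, optimality follows from Step 2.

*Standard information sets.* The contract $C_i^*$ permits only instructions that have positive probability under $q_i^*$. Given the firm's own moves, each such set therefore has positive probability when the buyer follows $\pi^*$ and the other firms are honest. In the limit, the firm assigns probability one to their doing so. It faces the single-person problem in which $\sigma_i^H$ is optimal.

*Nonstandard information sets.* Each such set can be reached without any firm departing from $\sigma^H$. To see this, take a play that reaches it. Replace each rejected standard offer by no offer. For each firm that accepted a standard offer, replace its true history by one that agrees with its record. All orders and outputs are unchanged, so the buyer's signals remain possible by Assumption 1.

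It follows that the $b_\varepsilon$ component of $\beta_\varepsilon$ contributes at least $\kappa\varepsilon^{D+1}$ to the probability of the set, for some constant $\kappa>0$. The $b'_\varepsilon$ component reaches the set only after a standard offer is rejected, so it contributes $O(\varepsilon^{D+2})$. The limiting beliefs are thus those of Step 1. After making a nonstandard offer, the buyer continues with $b$. Hence $\sigma$ remains optimal at the set.

The assessment is therefore a sequential equilibrium. ■

**Proof of Corollary 1.** Set $T=1$, with all bidders discovered. Orders are bundles, costs are the negatives of values, and there is no effort or verifiable performance. Let $v=0$ for feasible allocations and $v=-M$ for infeasible ones.

Add to (P) the constraint that infeasible allocations have probability at most zero. This linear program is feasible and has a finite multiplier on the new constraint. When $M$ exceeds that multiplier, every solution of (P) satisfies the constraint. An optimal direct mechanism is then a revenue-optimal auction.

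Apply Theorem 1. Each $C_i^*$ asks for one report and specifies a payment that depends on that report and the bidder's bundle. Every bid profile has positive probability, so the seller's best response is optimal at each of them. ■

**Proof of Proposition 1.** Choose $s_0$ such that $c(\theta)=\Pr(s_0\mid\theta)$ is not constant. The firm can supply one unit at cost $c(\theta)$, and the buyer values it at $2$. A committed buyer can always buy and pay $\mathbf 1\{s=s_0\}$. She thereby obtains the whole surplus, so $V^*=2-\mathbb E[c]$.

In a Nash equilibrium of a contracting game, let $x(\theta,s)$ be the probability of trade and $t(\theta,s)$ the expected payment. The firm can imitate any other shock or reject. The buyer can imitate any other signal. These options impose finitely many linear inequalities on $(x,t)$, which do not depend on the available contracts. The buyer's payoff is linear and bounded above on this polyhedron, so it attains a maximum. It suffices to show that the maximum is not $V^*$.

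If it were, then $x\equiv1$ and every type of the firm would earn zero. Let $w(s)=\mathbb E[t\mid s]$. The two sets of incentive constraints become

$$\sum_{s'}\Pr(s'\mid\theta)\,t(\theta',s')\le c(\theta)\quad\text{for all }\theta,\theta',$$

$$\sum_{\theta'}\Pr(\theta'\mid s)\,t(\theta',s')\ge w(s)\quad\text{for all }s,s'.$$

For every $\theta$ and $s$, it follows that

$$w(s)\le\sum_{\theta',s'}\Pr(\theta'\mid s)\Pr(s'\mid\theta)\,t(\theta',s')\le c(\theta).$$

Hence $\mathbb E[t]\le\min_\theta c(\theta)<\mathbb E[c]$. This contradicts the firm's earning zero. ■

**Proof of Proposition 2.** In an equilibrium of any mechanism or contracting game, let $Q(c)$ be type $c$'s probability of supplying and $U(c)$ its expected payoff. Refusal and imitation give

$$U(2)\ge0,\qquad U(1)\ge U(2)+Q(2),\qquad U(0)\ge U(1)+Q(1).$$

The expected payment $\frac13\sum_c[cQ(c)+U(c)]$ is therefore at least $\frac13[2Q(1)+4Q(2)]$. The buyer does no better than if she observed the cost and paid prices $0$, $2$ and $4$ to the three types.

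That problem has a unique solution:

- With $c=0$, she buys without searching.
- With $c=1$, she searches and buys from the firm unless $z=0$.
- With $c=2$, she searches and buys from the firm only if $z=5$.

This gives $Q=(1,\frac23,\frac13)$. A committed buyer attains the bound by reimbursing the reported cost when she buys and adding lump sums $(1,\frac13,0)$. Truthful reporting is then optimal and never leads to a loss.

Suppose that an equilibrium of a contracting game attains the bound and never leaves the firm with a loss. It must have the allocation above, with $U(2)=0$ and $U(1)=\frac13$. For $c\in\{1,2\}$, let $u(c,z)\ge0$ be the firm's expected payoff conditional on $c$ and $z$. Then $u(2,z)=0$ for all $z$, and $u(1,5)\le1$.

Let the buyer deviate by behaving after $z=7/2$ as she would after $z=5$. If $c=2$, she pays $2$ in expectation instead of $7/2$. If $c=1$, her expected payment rises by $u(1,5)-u(1,7/2)\le1$. Each event has probability $1/9$, so she gains at least $\frac19(\frac32-1)>0$. This contradicts equilibrium. ■

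**Proof of Proposition 3.** Fix the rest of the buyer's state when a firm joins. The firm's bid affects her decision problem only through its unit price. Take $b<b'$ and add the two inequalities which say that the policy used at each price is optimal at that price. The result is that expected discounted purchases from the firm are weakly lower at $b'$. The distribution of the rest of the state does not depend on the firm's cost or bid. Hence $Q_\tau$ is nonincreasing.

By (3), a firm with cost $c$ that bids $b$ earns

$$[\gamma(b)-c]\,Q_\tau(b)-F_\tau(b)=(b-c)Q_\tau(b)+\int_b^{\bar c}Q_\tau(y)\,dy.$$

The truthful payoff is nonnegative. It exceeds the payoff from bidding $b$ by $\int_c^b[Q_\tau(y)-Q_\tau(b)]\,dy\ge0$.

Changing the order of integration gives

$$\mathbb E[F_\tau(c)]=\int_{\underline c}^{\bar c}G(c)Q_\tau(c)\,dc-\int_{\underline c}^{\bar c}G(y)Q_\tau(y)\,dy=0.$$

A newcomer's cost is independent of everything the buyer knows when she offers the menu. Also, $|F_\tau|$ is bounded by a constant times $\delta^\tau$, so the assumption on $(n_k)$ makes total fees integrable. Expected future fees are therefore zero under every strategy and after every history.

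Apart from sunk payments, the buyer thus faces FP's decision problem with unit prices $\gamma(c)$. Withholding the menu from a firm only removes an option. By FP's Theorem 1, $\chi$ is optimal from every state. Its value at the start is $V^*$. ■

**Proof of Proposition 4.** A firm that is quoted at least its cost loses nothing by supplying, since it can leave later. A firm that is quoted less than its cost will never see a profitable quote again. The stated behavior is therefore optimal against every strategy of the buyer.

Given this behavior, the buyer's belief about the cost of a firm that has not left is $G$, truncated above at her last quote to it. For $P\in[\underline c,\bar c]$,

$$\int_{\underline c}^P\gamma(c)\,dG(c)=P\,G(P).$$

So the expected payment resulting from such a quote equals the expected virtual cost of the resulting purchase. Quotes below $\underline c$ are refused, and quotes above $\bar c$ cost more than the expected virtual cost.

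Summing over quotes, the payoff from any strategy is at most the expected virtual surplus that it generates. A buyer who observed the costs could imitate that strategy. Its payoff is therefore at most $V^*$.

A constant unit price lowers a Gittins index by the same constant. After $k$ purchases, a firm's index in FP's decision problem is thus $J_k-\gamma(c)$. The policy $\chi$ buys from the newest firm as long as this index exceeds $\mathcal I^S$, and then searches. Since $\mathcal I^S$ is positive and never falls, it never takes the outside option and never returns to an earlier firm.

Hence $\chi$ makes a $(k+1)$-th purchase from a firm exactly when $\gamma(c)<\min_{j\le k}J_j-\mathcal I^S$. The quotes $P_k$ produce the same purchases, except for ties that have probability zero. They lie in $[\underline c,\bar c]$, so the buyer's payoff equals the expected virtual surplus of $\chi$, which is $V^*$. ■
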